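# On Estimating the Test Error of Noisy Gradient Methods without a Validation Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalization bound limits the distance between the training error and the test error. When a model really overfits, such a bound cannot tell us what the test error is. We ask whether the test error of a trained model can be computed from the training run itself, with no held-out data and no retraining. Existing estimators of this kind need convexity, or a special model and a special data distribution.

We give an estimator for stochastic gradient Langevin dynamics (SGLD) with Poisson mini-batches that allows any non-convex objective, any data distribution and any dimension. Our method, called *Bayes-Reweighting*, builds on the Bayes-Stability method of Li, Luo and Qiao (2020). They bound the divergence between the trajectories with and without one example, and we use the corresponding likelihood ratio as a weight on that example.

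With $n$ examples and $\tau$ epochs, the root mean squared error is $O(\sqrt{e^{\kappa}(1+\tau)/n})$, where $\sqrt\kappa$ is the order of their generalization bound. The estimator therefore stays consistent after that bound has become vacuous, even when the model fits random labels. We also prove two lower bounds that apply to all estimators, including those that retrain. The rate $\sqrt{\tau/n}$ is optimal for constant $\kappa$ and $\tau=O(n^{1/3})$, and consistent estimation becomes impossible when $\kappa$ reaches a constant multiple of $\ln n$.

## 1 Introduction

In supervised learning we are given a dataset $S=(z_1,\dots,z_n)$ drawn i.i.d. from an unknown distribution $\mathcal D$. An algorithm fits a parameter $W\in\mathbb R^d$ by descending an objective $F(w,z)$, which is usually non-convex. The result is judged by a bounded loss $\mathcal L$, which need not equal $F$, through the *test error*
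$$\mathcal L(W,\mathcal D)=\mathbb E_{z\sim\mathcal D}[\mathcal L(W,z)].$$
This is a random variable, since it depends on the dataset and on the randomness of training. We want to know the value it takes for the model that we actually obtained.

The classical tools do not give this value. A validation set measures a model that was denied part of the data. Cross-validation measures other models, and for a non-convex objective these may differ greatly from ours. A generalization bound gives an interval around the training error, and the interval can be no shorter than the true generalization gap.

An alternative is to correct the training error with quantities recorded along the optimization path. Gastpar et al. (2024a,b) show that the test error of some algorithms cannot be estimated from the training set at all, and they ask for which algorithms it can. For gradient methods that overfit, the known positive answers rely on the structure of the model and of the data.

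We study this question for noisy gradient methods with a general objective. Our running example is SGLD:
$$W_t\leftarrow W_{t-1}-\frac{\gamma_t}{b}\sum_{i\in B_t}\nabla F(W_{t-1},z_i)+\sigma_t\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d).\tag{1}$$
The mini-batch $B_t$ contains each index independently with probability $q$, and $b=qn$. This is Poisson sampling, as in differentially private SGD (Abadi et al., 2016). The problem is:

> *Can the test error of the final iterate be estimated consistently from a single run on all of the data, without assumptions on the model or the distribution, when the generalization gap does not vanish?*

To our knowledge this was open. We answer it affirmatively and identify the limits of such estimation.

### 1.1 Related Work

The closest results estimate the risk along the trajectory of a gradient method.

- Bellec and Tan (2024) and Tan and Bellec (2024, 2026) construct such estimators for linear models, with guarantees under Gaussian designs.
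- Patil et al. (2024) show that leave-one-out cross-validation is consistent along gradient descent for least squares, and that generalized cross-validation is not.
- Luo et al. (2023) approximate leave-one-out iterates under curvature conditions along the path.
- Han and Imaizumi (2025) treat networks of fixed width, with independent features and a single-index target.
- Lovig (2026) modifies gradient descent, using approximate message passing, so that the training error tracks the test error in a stylized Gaussian model.

These works cover algorithms without injected noise, which we do not. In exchange, we need no assumption on the architecture, the curvature or the data.

For noisy gradient methods with a general objective, earlier work gives upper bounds on the generalization gap (Mou et al., 2018; Negrea et al., 2019; Li et al., 2020; Haghifam et al., 2020). We take our starting point from Li et al. (2020). They compare the law of the whole trajectory with its law when one example is replaced by a "zero data point". They split the comparison into single steps, and gain a factor $q^2$ by averaging over the mini-batch. The same factor appears in the privacy analysis of the subsampled Gaussian mechanism (Abadi et al., 2016; Mironov et al., 2019).

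Our estimator also has several statistical ancestors. Importance weights for leave-one-out prediction under a Bayesian posterior go back to Gelfand et al. (1992). Evaluating on examples that happened not to be sampled is the out-of-bag method of Breiman (1996). Recording the conditional probabilities of a Gibbs sampler is the Rao–Blackwellization of Gelfand and Smith (1990).

In adaptive data analysis, Gribelyuk et al. (2026) show that a private interaction admits a reweighting of the sample that makes all queries accurate. They learn such weights inside a purpose-built query mechanism. We leave the training algorithm unchanged and compute the weights explicitly.

### 1.2 Overview of Our Results

**The Bayes-Reweighting method.** We attach a positive weight $\Lambda_i$ to each training example, update it during training (Algorithm 1), and report the weighted training error $\widehat{\mathcal L}$. For a loss with values in $[0,C]$, Theorem 6 gives
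$$\sqrt{\mathbb E\big(\widehat{\mathcal L}-\mathcal L(W,\mathcal D)\big)^2}\le 2C\sqrt{\frac{e^{\kappa}(1+4\tau)}{n}}.\tag{2}$$
Here $\tau=qT$ is the number of epochs in $T$ steps. If $\gamma_t\|\nabla F\|\le b\sigma_t$ along the run, $\kappa$ can be any almost sure upper bound on
$$\max_{i}\ \frac{6.4}{n^2}\sum_{t=1}^T\frac{\gamma_t^2}{\sigma_t^2}\|\nabla F(W_{t-1},z_i)\|^2 .\tag{3}$$

The generalization bound of Li et al. (2020) is, up to a constant, $C$ times the square root of the same sum, averaged over $i$ and over the run. It certifies the training error only when this sum tends to zero. In contrast, (2) gives the rate $\sqrt{\tau/n}$ for every constant $\kappa$. For $\tau=n^{o(1)}$ it gives consistency up to $\kappa=0.99\ln n$. This range contains runs whose training error tends to $0$ while their test error is $1/2$ (Section 3.1).

**Extensions.** The proof uses little about update (1), and it gives the following further results.

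1. **Other optimizers.** The bound holds for every method whose iterates are functions of the noisy gradient sums. This includes momentum, Adam, projection, weight decay and per-example clipping.
2. **Pathwise outputs.** One set of weights serves every checkpoint and every average of iterates (Remark 11).
3. **Lower cost.** Tracking only $k$ examples costs $k$ extra gradients per step, and gives (2) with $k$ in place of $n$ (Corollary 14).
4. **Unbounded gradients.** The bound on (3) is needed only for most of the population (Corollary 15).

**Limits of estimation.** Neither factor in (2) can be removed. For $\kappa\le1$ and $n\ge112\tau^3$, every estimator has worst-case error $\Omega(\sqrt{\tau/n})$ (Theorem 12). For $\kappa=321\ln n$ and $\tau=O(\ln n)$, every estimator has constant worst-case error (Theorem 13). Both statements allow unlimited computation and retraining.

## 2 Preliminaries

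**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\varphi$ for the density of $\mathcal N(0,I_d)$. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite, and $\pm M\preceq N$ means that both $M\preceq N$ and $-M\preceq N$. The entrywise product is $M\circ N$. All maps are measurable, and $n\ge2$.

**Definition 1 (Noisy mini-batch method).** Fix $q\in(0,1/2]$ and $T\ge1$. Let $U_{t,i}\sim\mathrm{Bernoulli}(q)$, $\xi_t\sim\mathcal N(0,I_d)$, a random seed $Y_0$ and the dataset $S\sim\mathcal D^n$ be mutually independent. Given maps $\psi_t$ with values in $\mathbb R^d$, the method generates
$$Y_t=\sum_{i=1}^nU_{t,i}\,\psi_{t,i}+\xi_t,\qquad \psi_{t,i}:=\psi_t(Y_{<t},z_i),\qquad t=1,\dots,T,$$
where $Y_{<t}=(Y_0,\dots,Y_{t-1})$. Its output $W$ is a function of the trajectory $Y=(Y_0,\dots,Y_T)$. The number of epochs is $\tau=qT$.

SGLD is the case $Y_0=W_0$, $\psi_t(Y_{<t},z)=-\frac{\gamma_t}{b\sigma_t}\nabla F(W_{t-1},z)$ and $W_t=W_{t-1}+\sigma_tY_t$.

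**Definition 2 (Stability cost).** The stability cost of a point $z$ along $Y$ is
$$\kappa_Y(z)=q^2\sum_{t=1}^T\Big(e^{2\|\psi_t(Y_{<t},z)\|^2}-1\Big).$$

**Assumption 3.** Almost surely, $\kappa_Y(z_i)\le\kappa$ for every $i$.

Since $e^{2x}-1\le6.4x$ on $[0,1]$, a bound on (3) implies Assumption 3 under the step-size condition stated there. For clipped SGD with noise multiplier $s$ we have $\|\psi_t\|\le1/s$. The assumption then holds with $\kappa=Tq^2(e^{2/s^2}-1)$, whatever the model and the data.

**Entrywise products.** The Schur product theorem states that the entrywise product of positive semidefinite matrices is positive semidefinite. We use it in the following form.

**Lemma 4.** If $\pm M_1\preceq N_1$ and $\pm M_2\preceq N_2$, then $\pm M_1\circ M_2\preceq N_1\circ N_2$.

**Proof.** For either choice of sign,
$$2(N_1\circ N_2\pm M_1\circ M_2)=(N_1+M_1)\circ(N_2\pm M_2)+(N_1-M_1)\circ(N_2\mp M_2)\succeq0.\qquad\blacksquare$$

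## 3 Bayes-Reweighting Method

An example that is never sampled is a valid test point. After more than about $\ln n$ epochs, there is usually no such example. However, the injected noise hides the mini-batches. Given only $S$ and $Y$, each example has some posterior probability of never having been sampled, and we weight it by an estimate of this probability.

Given $(S,Y_0)$, the joint density of $(U_t,Y_t)_{t\le T}$ is
$$\prod_{t=1}^T q^{|u_t|}(1-q)^{n-|u_t|}\,\varphi\Big(y_t-\sum_iu_{t,i}\psi_t(y_{<t},z_i)\Big).$$
Hence, given $(S,Y)$, the vectors $U_1,\dots,U_T$ are independent, and $U_t$ has the law
$$\pi_t(u)\propto q^{|u|}(1-q)^{n-|u|}\,\varphi\Big(Y_t-\sum_iu_i\psi_{t,i}\Big),\qquad u\in\{0,1\}^n.\tag{4}$$

The marginals of $\pi_t$ may be hard to compute, but the true mini-batch is an exact sample from $\pi_t$. Starting from it, we run one sweep of the Gibbs sampler and record the conditional probabilities that we meet.

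> **Algorithm 1 (Bayes-Reweighting).** Start with $\Lambda_1=\dots=\Lambda_n=1$. At each training step $t$, set $r\leftarrow\xi_t$, and for $i=1,\dots,n$ do the following.
>
> 1. Set $r\leftarrow r+U_{t,i}\psi_{t,i}$.
> 2. Set $\lambda_{t,i}\leftarrow\big(1-q+q\exp(r^\top\psi_{t,i}-\tfrac12\|\psi_{t,i}\|^2)\big)^{-1}$ and $\Lambda_i\leftarrow\Lambda_i\lambda_{t,i}$.
> 3. With a fresh coin, let $U'_{t,i}=0$ with probability $(1-q)\lambda_{t,i}$, and $U'_{t,i}=1$ otherwise. Set $r\leftarrow r-U'_{t,i}\psi_{t,i}$.
>
> Return $\widehat{\mathcal L}=\sum_i\Lambda_i\,\mathcal L(W,z_i)\big/\sum_i\Lambda_i$.

By (4), $(1-q)\lambda_{t,i}$ is the conditional probability under $\pi_t$ that $u_i=0$, given that the other coordinates equal $(U'_{t,1},\dots,U'_{t,i-1},U_{t,i+1},\dots,U_{t,n})$. The algorithm does not affect training. It uses $O(n+d)$ extra memory and one gradient per example per step.

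We write $\mathbb E_*=\mathbb E[\,\cdot\mid S,Y]$, and we let $O_i$ be the event that example $i$ is never sampled. The next statement links the weights to Bayes-Stability.

**Proposition 5.** Let $Q_S$ be the law of $Y$ given $S$. Let $Q_S^{-i}$ be the same law when $z_i$ is replaced by a zero data point, that is, a point with $\psi_t\equiv0$. Then
$$\mathbb E_*[\Lambda_i]=\frac{\Pr(O_i\mid S,Y)}{\Pr(O_i)}=\frac{\mathrm dQ_S^{-i}}{\mathrm dQ_S}(Y).$$
In particular, $\mathbb E\Lambda_i=1$.

The proof is in Appendix A.1. We now state the main result. Throughout, let
$$\varepsilon=\sqrt{e^\kappa(1+4\tau)/n}.$$

**Theorem 6 (Bayes-Reweighting).** Suppose that $\mathcal L$ takes values in $[0,C]$ and that a noisy mini-batch method satisfies Assumption 3. Then
$$\sqrt{\mathbb E\big(\widehat{\mathcal L}-\mathcal L(W,\mathcal D)\big)^2}\le2C\varepsilon .$$

**Remark 7.** The resampling in step 3 is essential. If we keep $U'_{t,i}=U_{t,i}$, Proposition 5 still holds, but all the weights depend on the same noise vector and their errors need not average out.

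For example, take $d=T=1$, $z$ uniform on $\{\pm1\}$, $\psi_1(z)=z$ and $\mathcal L(w,z)=\mathbf 1\{z=1\}$. The test error is $1/2$. Without resampling, the estimate converges as $n\to\infty$ to $h(\xi_1)/(h(\xi_1)+h(-\xi_1))$, where
$$h(x)=\mathbb E_{U\sim\mathrm{Bernoulli}(q)}\big[(1-q+qe^{x+U-1/2})^{-1}\big].$$
Since $h$ is strictly decreasing, this limit is almost surely not $1/2$. Theorem 6 shows that one sweep is enough to remove the problem, with no assumption on the mixing time of the sampler.

The proof rests on two lemmas about a single step, both proved in Appendix A.2. Let $\mathcal G_t=\sigma(S,Y_0,\dots,Y_t)$, and define
$$A_t=\mathbb E_*[\lambda_t\lambda_t^\top],\qquad m_{t,ij}=\frac{\pi_t(u_i=u_j=0)}{(1-q)^2}\ \ (i\ne j),\qquad \kappa_{t,i}=q^2\big(e^{2\|\psi_{t,i}\|^2}-1\big).$$
The number $m_{t,ij}$ is the one-step likelihood ratio for leaving out both $i$ and $j$. The first lemma says that the second moments of the weights match these ratios, up to an error matrix of size $O(q)$.

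**Lemma 8 (One Gibbs sweep).** There are $\mathcal G_t$-measurable symmetric matrices $X_t$, with zero diagonal, and $\Delta_t$, diagonal, such that
$$A_{t,ij}=m_{t,ij}+X_{t,ij}\ \ (i\neq j),\qquad \pm X_t\preceq2\Delta_t,\qquad \mathbb E[\Delta_{t,ii}\mid\mathcal G_{t-1}]\le2q .$$

The second lemma says that the ratios are dominated by a positive semidefinite matrix whose diagonal exceeds $1$ by only $\kappa_{t,i}$ on average. The trivial choice has excess about $q$ per step, which would lead to $e^{\tau}$ in place of $e^\kappa$.

**Lemma 9 (Leaving two out).** There are $\mathcal G_t$-measurable symmetric matrices $M_t$ and $N_t$ such that
$$M_{t,ij}=m_{t,ij}\ \ (i\ne j),\qquad \pm M_t\preceq N_t,\qquad A_{t,ii}\le N_{t,ii},\qquad\mathbb E[N_{t,ii}\mid\mathcal G_{t-1}]=1+\kappa_{t,i}.$$

Together they give a second-moment bound for any statistic of the trajectory.

**Theorem 10.** Let $g(Y,z)\in[-1,1]$ and $g_i=g(Y,z_i)$. Suppose that, almost surely, $g_i=0$ whenever $\kappa_Y(z_i)>\kappa$. Let $\bar g(Y)=\mathbb E_{z\sim\mathcal D}[g(Y,z)]$. Then
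$$\mathbb E\Big(\frac1n\sum_{i=1}^n\Lambda_ig_i\Big)^2\le\varepsilon^2+\mathbb E\big[\bar g(Y)^2\mid O_1\cap O_2\big].$$

**Proof.** Given $(S,Y)$, the sweeps at different steps are independent. Therefore
$$\mathbb E_*\Big(\sum_i\Lambda_ig_i\Big)^2=\sum_{i,j}g_ig_j\prod_tA_{t,ij}.$$
For $i\ne j$, Lemmas 8 and 9 give the telescoping identity
$$\prod_tA_{t,ij}=\prod_tm_{t,ij}+\sum_{t=1}^TH_{t,ij},\qquad H_t=M_1\circ\dots\circ M_{t-1}\circ X_t\circ A_{t+1}\circ\dots\circ A_T .$$
The matrix $H_t$ has zero diagonal, so $\sum_{i\ne j}g_ig_jH_{t,ij}$ is its full quadratic form at $(g_1,\dots,g_n)$.

Each $A_s$ is positive semidefinite, so $\pm A_s\preceq A_s$. Repeated use of Lemma 4 gives
$$H_t\preceq 2\,N_1\circ\dots\circ N_{t-1}\circ\Delta_t\circ A_{t+1}\circ\dots\circ A_T.$$
The right-hand side is diagonal because $\Delta_t$ is. Using $A_{s,ii}\le N_{s,ii}$, we obtain
$$\mathbb E_*\Big(\sum_i\Lambda_ig_i\Big)^2\le\sum_{i\ne j}g_ig_j\prod_tm_{t,ij}+\sum_ig_i^2\Big(\prod_sN_{s,ii}+2\sum_t\Delta_{t,ii}\prod_{s\ne t}N_{s,ii}\Big).\tag{5}$$

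Consider the first sum. By (4),
$$\prod_tm_{t,ij}=\frac{\Pr(O_i\cap O_j\mid S,Y)}{\Pr(O_i\cap O_j)}.$$
So the $(i,j)$ term has expectation $\mathbb E[g_ig_j\mid O_i\cap O_j]$. Conditionally on $O_i\cap O_j$, the points $z_i$ and $z_j$ are i.i.d. from $\mathcal D$ and independent of $Y$. By symmetry, the expectation equals $\mathbb E[\bar g(Y)^2\mid O_1\cap O_2]$.

For the second sum, the hypothesis on $g$ gives $g_i^2\le e^\kappa\prod_se^{-\kappa_{s,i}}$. The factors $N_{s,ii}e^{-\kappa_{s,i}}$ and $\Delta_{s,ii}e^{-\kappa_{s,i}}$ are nonnegative and $\mathcal G_s$-measurable. Since $\kappa_{s,i}$ is $\mathcal G_{s-1}$-measurable, their conditional means given $\mathcal G_{s-1}$ are at most $1$ and $2q$, respectively.

Conditioning successively from step $T$ down to step $1$, the second sum has expectation at most $ne^\kappa(1+4qT)$. Dividing (5) by $n^2$ completes the proof. $\blacksquare$

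**Proof of Theorem 6.** Under Assumption 3, every $g$ with values in $[-1,1]$ satisfies the hypothesis of Theorem 10.

First take $g(Y,z)=(\mathcal L(W,z)-\mathcal L(W,\mathcal D))/C$. Then $\bar g=0$, so $Z=\frac1n\sum_i\Lambda_ig_i$ satisfies $\mathbb EZ^2\le\varepsilon^2$.

Next take $g\equiv1$. The mean weight $\bar\Lambda=\frac1n\sum_i\Lambda_i$ satisfies $\mathbb E\bar\Lambda^2\le\varepsilon^2+1$. Proposition 5 gives $\mathbb E\bar\Lambda=1$, so $\mathbb E(1-\bar\Lambda)^2\le\varepsilon^2$.

Finally, let $R=(\widehat{\mathcal L}-\mathcal L(W,\mathcal D))/C$. We have $|R|\le1$ and $\bar\Lambda R=Z$, so
$$|R|=|Z+(1-\bar\Lambda)R|\le|Z|+|1-\bar\Lambda|.$$
The triangle inequality in $L^2$ finishes the proof. $\blacksquare$

**Remark 11 (Pathwise outputs and model selection).** The weights do not depend on which function of $Y$ is returned, so Theorem 6 applies to each checkpoint and to each average of iterates. Suppose we have $J$ candidates, from one run or from several runs on the same data, and we pick the one with the smallest estimate. The largest of the $J$ estimation errors has mean at most $2C\varepsilon\sqrt J$. Hence the expected excess test error over the best candidate is at most $4C\varepsilon\sqrt J$.

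### 3.1 Example

**Fitting random labels.** Let $z=(x,y)$, with $x$ uniform on $\{1,\dots,n^2\}$ and $y$ an independent uniform sign. Let $d=n^2$, $F(w,z)=-yw_x$ and $\mathcal L(w,z)=\mathbf 1\{yw_x\le0\}$. Run (1) from $W_0=0$ with $q=1/2$, $\gamma_t=b$ and $\sigma_t=1$. Then $\|\psi_t\|=1$, and Assumption 3 holds with $\kappa=1.6T$. The test error is $1/2$ almost surely.

With probability at least $1-1/n$, the input $x_i$ occurs only once in $S$. In that case the margin $y_i(W_T)_{x_i}$ is the sum of a $\mathrm{Binomial}(T,1/2)$ variable and an independent $\mathcal N(0,T)$ variable. It has mean $T/2$ and is sub-Gaussian with variance proxy $5T/4$. The expected training error is therefore at most $e^{-T/10}+1/n$.

For a large constant $T$, the generalization gap is close to $1/2$, and our estimator has error $O(n^{-1/2})$. For $T=\lfloor\frac12\ln n\rfloor$, the training error tends to $0$, and our estimator still has error at most $2n^{-0.1}\sqrt{1+\ln n}$.

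## 4 Limits of Test Error Estimation for SGLD

In this section, an *estimator* is any randomized function $\widehat{\mathcal L}$ of the dataset, the mini-batches and the injected noise. It may depend arbitrarily on $F$, $\mathcal L$ and the hyperparameters, so it may retrain as often as it likes. Only $\mathcal D$ is hidden from it.

Both constructions below use a linear objective and a specially designed loss. They show what is possible for the class of problems covered by Theorem 6, and they leave room for better rates on particular losses.

**Theorem 12.** Let $\tau\ge1$ be an integer and let $n\ge112\tau^3$. There are an instance of (1) with $\tau$ epochs and $\kappa_Y(z)\le1$ for all $Y$ and $z$, and a $\{0,1\}$-valued loss, with the following property. For every estimator there is a distribution $\mathcal D$ such that
$$\Pr\Big(\big|\widehat{\mathcal L}-\mathcal L(W_T,\mathcal D)\big|\ge\frac1{60}\sqrt{\frac\tau n}\Big)\ge\frac1{250}.$$

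**Proof Sketch.** After $\tau$ epochs, the final iterate determines the sample mean of a $\Theta(\tau)$-dimensional statistic well enough to approximate the posterior of a hidden sign vector. The loss uses this approximate posterior to look up a classifier in a fixed table. The entry it finds is sometimes the true sign vector and sometimes a chance match that fits the sample equally well. The two cases cannot be told apart, and their test errors differ by $\Omega(\sqrt{\tau/n})$. The full proof is in Appendix B.1. $\blacksquare$

**Theorem 13.** Let $n\ge512$. There are an instance of (1) with $\tau\le101\ln n$ and $\kappa_Y(z)\le321\ln n$ for all $Y$ and $z$, and a $\{0,1\}$-valued loss, with the following property. For every estimator there is a distribution $\mathcal D$ such that
$$\Pr\big(\big|\widehat{\mathcal L}-\mathcal L(W_T,\mathcal D)\big|\ge0.4\big)\ge3/8 .$$

The proof is in Appendix B.2. Together with Theorem 6, it shows that for runs with $n^{o(1)}$ epochs, the largest stability cost that always permits consistent estimation is $\Theta(\ln n)$. In particular, the factor $e^\kappa$ in (2) cannot be replaced by $e^{o(\kappa)}$.

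## 5 Future Directions

We have shown that the training set of a noisy gradient method can also serve as its validation set. Our proof needs Poisson sampling and Gaussian noise. Lemma 8 holds for any noise distribution, so extending the result to other noise requires only an analogue of Lemma 9. Shuffled mini-batches and full-batch training appear to need a different idea.

Theorem 6 controls a second moment. Exponential tails would improve the factor $\sqrt J$ in Remark 11. We also do not know the optimal rate for $\tau\gg n^{1/3}$, or the sharp constant in the threshold $\Theta(\ln n)$. Finally, we have not tested the estimator empirically.

## A Proofs in Section 3

### A.1 Bayes-Reweighting Framework

Fix a step $t$, drop it from the notation, and condition on $(S,Y)$. The sweep visits the states
$$V^i=(U'_1,\dots,U'_i,U_{i+1},\dots,U_n),\qquad i=0,\dots,n.$$
We have $V^0=U\sim\pi$, and each update resamples one coordinate from its conditional law. Hence $V^i\sim\pi$ for every $i$. The conditional law of the whole sweep depends only on $(S,Y_0,\dots,Y_t)$, so all $\mathbb E_*$-expectations below are $\mathcal G_t$-measurable.

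Define
$$o_i=\frac{1-U_i}{1-q},\qquad o'_i=\frac{1-U'_i}{1-q},\qquad\zeta_i=o_i-\lambda_i,\qquad\zeta'_i=o'_i-\lambda_i .$$
The factor $\lambda_i$ is a function of $V^{i-1}_{-i}=V^i_{-i}$, where the subscript $-i$ deletes coordinate $i$. Thus $\zeta_i$ is a function of $V^{i-1}$, and $\zeta_i'$ is a function of $V^i$. We claim that
$$\mathbb E_*[\zeta'_i\mid V^0,\dots,V^{i-1}]=0,\tag{6}$$
$$\mathbb E_*[\zeta_i\mid V^i,\dots,V^n]=0.\tag{7}$$

Equation (6) is step 3 of Algorithm 1. For (7), the fact that $V^{i-1}\sim\pi$ gives $\mathbb E_*[o_i\mid V^{i-1}_{-i}]=\lambda_i$. Given $V^{i-1}_{-i}$, the later states $V^i,\dots,V^n$ are independent of the discarded value $U_i$. These states also determine $V^{i-1}_{-i}$, so (7) follows.

This pair of forward and backward martingale differences is in the spirit of Lyons and Zheng (1988).

**Proof of Proposition 5.** By (7), $\mathbb E_*\lambda_{t,i}=\pi_t(u_i=0)/(1-q)$. The steps are independent given $(S,Y)$, so
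$$\mathbb E_*\Lambda_i=\frac{\Pr(O_i\mid S,Y)}{(1-q)^T}.$$
The event $O_i$ is independent of $S$ and has probability $(1-q)^T$. The law of $Y$ given $S$ and $O_i$ is $Q_S^{-i}$. Bayes' rule gives the second equality. $\blacksquare$

### A.2 Technical Lemmas

**Proof of Lemma 8.** Let $i<j$. Equation (6) at index $j$ gives $\mathbb E_*[\zeta'_i\zeta'_j]=0$, and (7) at index $i$ gives $\mathbb E_*[\zeta_i\zeta_j]=0$. Also,
$$\mathbb E_*\zeta_i^2=\mathbb E_*(\zeta_i')^2=\mathbb E_*o_i^2-\mathbb E_*\lambda_i^2=:\Delta_{ii}.$$
Thus $\mathbb E_*[\zeta\zeta^\top]=\mathbb E_*[\zeta'\zeta'^\top]=\Delta$ is diagonal. Define $X=\mathbb E_*[\zeta'\zeta^\top+\zeta\zeta'^\top]$. Then
$$2\Delta\pm X=\mathbb E_*\big[(\zeta\pm\zeta')(\zeta\pm\zeta')^\top\big]\succeq0 .$$

If $k\ge l$, then $\zeta_l$ is a function of $V^{l-1}$, so (6) gives $\mathbb E_*[\zeta'_k\zeta_l]=0$. Hence $X$ has zero diagonal, and $X_{ij}=\mathbb E_*[\zeta'_i\zeta_j]$ for $i<j$.

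For $i<j$, write $\lambda_i=o'_i-\zeta'_i$ and $\lambda_j=o_j-\zeta_j$. This gives
$$A_{ij}=\mathbb E_*[o'_io_j]-\mathbb E_*[o'_i\zeta_j]-\mathbb E_*[\zeta'_io_j]+\mathbb E_*[\zeta'_i\zeta_j].$$
We identify the four terms in turn.

- The first equals $m_{ij}$, because $U'_i$ and $U_j$ are coordinates $i$ and $j$ of $V^i\sim\pi$.
- The second vanishes by (7), because $o'_i$ is a function of $V^n$.
- The third vanishes by (6), because $o_j$ is a function of $V^0$.
- The fourth equals $X_{ij}$.

Finally, given $\mathcal G_{t-1}$ we have $U_i\sim\mathrm{Bernoulli}(q)$. So $o_i$ has mean $1$ and second moment $1/(1-q)$, and $\lambda_i$ has mean $1$. Therefore
$$\mathbb E[\Delta_{ii}\mid\mathcal G_{t-1}]\le\frac1{1-q}-1\le2q.\qquad\blacksquare$$

**Proof of Lemma 9.** Let $f(u)=\varphi(Y_t-\sum_iu_i\psi_i)$, and let $\nu$ be the product $\mathrm{Bernoulli}(q)$ law on $\{0,1\}^n$. Then $\pi(u)=\nu(u)f(u)/\mathbb E_\nu f$.

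For a function $h$ on $\{0,1\}^n$, define
$$(\mathsf T_ih)(u)=h(u)-q\big(h(u^{i\to1})-h(u^{i\to0})\big),$$
where $u^{i\to a}$ is $u$ with coordinate $i$ set to $a$. Averaging $\mathsf T_ih$ over $u_i\sim\mathrm{Bernoulli}(q)$ gives $h(u^{i\to0})$. Consequently, for $i\ne j$,
$$m_{ij}=\frac{\mathbb E_\nu[f\mid u_i=u_j=0]}{\mathbb E_\nu f}=\frac{\mathbb E_\nu[\mathsf T_i\mathsf T_jf]}{\mathbb E_\nu f}=\mathbb E_*\Big[\frac{\mathsf T_i\mathsf T_jf(U)}{f(U)}\Big].\tag{8}$$

Let $s_i=1-2U_i$ and $v_i=s_i\psi_i$. Flipping coordinate $i$ of $U$ multiplies $f$ by
$$R_i=\exp\big(\xi^\top v_i-\tfrac12\|v_i\|^2\big).$$
Flipping both $i$ and $j$ multiplies it by $R_iR_je^{-v_i^\top v_j}$. Put
$$\beta_i=\frac{\mathsf T_if(U)}{f(U)}=1-qs_i(R_i-1),\qquad c_i=qs_iR_i .$$
For $i\neq j$, expanding $\mathsf T_i\mathsf T_j$ gives
$$\begin{aligned}\frac{\mathsf T_i\mathsf T_jf(U)}{f(U)}&=1-qs_i(R_i-1)-qs_j(R_j-1)+q^2s_is_j\big(R_iR_je^{-v_i^\top v_j}-R_i-R_j+1\big)\\&=\beta_i\beta_j+c_ic_j\big(e^{-v_i^\top v_j}-1\big).\end{aligned}$$

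For all $i$ and $j$, including $i=j$, define
$$M_{ij}=\mathbb E_*\big[\beta_i\beta_j+c_ic_j(e^{-v_i^\top v_j}-1)\big],\qquad N_{ij}=\mathbb E_*\big[\beta_i\beta_j+c_ic_j(e^{v_i^\top v_j}-1)\big].$$
By (8), $M_{ij}=m_{ij}$ for $i\ne j$. Moreover,
$$(N-M)_{ij}=2\,\mathbb E_*\big[c_ic_j\sinh(v_i^\top v_j)\big],$$
$$(N+M)_{ij}=2\,\mathbb E_*\big[\beta_i\beta_j+c_ic_j(\cosh(v_i^\top v_j)-1)\big].$$
The functions $\sinh$ and $\cosh-1$ have nonnegative Taylor coefficients, and $(v_i^\top v_j)$ is a Gram matrix. By the Schur product theorem, both $N-M$ and $N+M$ are positive semidefinite.

Next, the averaging property of $\mathsf T_i$ gives
$$\mathbb E_*[\beta_i\mid U_{-i}]=\frac{\pi(u_i=0\mid U_{-i})}{1-q}.$$
Given $(S,Y)$, this variable has the same law as $\lambda_i$, because $V^{i-1}\sim\pi$. Jensen's inequality yields $A_{ii}\le\mathbb E_*\beta_i^2\le N_{ii}$.

Finally, given $\mathcal G_{t-1}$ and $U$, the vector $\xi$ is standard Gaussian. With $a=e^{\|\psi_i\|^2}$, the variable $R_i$ then has mean $1$ and second moment $a$. Hence
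$$\mathbb E[N_{ii}\mid\mathcal G_{t-1}]=1+q^2(a-1)+q^2a(a-1)=1+q^2(a^2-1)=1+\kappa_{t,i}.\qquad\blacksquare$$

### A.3 Extension to a Subset of the Examples

**Corollary 14.** Fix $I\subseteq\{1,\dots,n\}$ with $|I|=k\ge2$. Run the inner loop and the final average of Algorithm 1 over $i\in I$ only. Under the assumptions of Theorem 6, the root mean squared error is at most $2C\sqrt{e^\kappa(1+4\tau)/k}$.

**Proof.** Let the seed $Y_0'$ consist of $Y_0$ together with all $z_i$ and $U_{t,i}$ for $i\notin I$. Let
$$Y'_t=\sum_{i\in I}U_{t,i}\psi_{t,i}+\xi_t.$$
By induction, $(Y_0,\dots,Y_t)$ is a function of $(Y'_0,\dots,Y'_t)$. So $Y'$ is a noisy mini-batch method on $k$ examples, with the same output and the same stability costs. Apply Theorem 6 to it. $\blacksquare$

### A.4 Extension to Unbounded Gradients

We now drop Assumption 3 and treat $\kappa$ as a threshold chosen in advance. Let $\widehat{\mathcal L}^\kappa$ be the weighted average of the training losses with weights $\Lambda_i\mathbf 1\{\kappa_Y(z_i)\le\kappa\}$. Set it to $0$ if all these weights vanish.

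Let $p=\Pr(\kappa_Y(z)>\kappa)$ for a fresh point $z\sim\mathcal D$. Let $p'$ be the same probability when one training example is replaced by a zero data point.

**Corollary 15.** If $\mathcal L$ takes values in $[0,C]$, the root mean squared error of $\widehat{\mathcal L}^\kappa$ is at most $C(2\varepsilon+\sqrt{2p'}+\sqrt p)$.

**Proof.** Let $G=\{z:\kappa_Y(z)\le\kappa\}$. Let $\mathcal L_G$ be the mean of $\mathcal L(W,z)$ under $\mathcal D$ conditioned on $G$, or $0$ if $\mathcal D(G)=0$.

Apply Theorem 10 to $g(Y,z)=\mathbf 1_G(z)(\mathcal L(W,z)-\mathcal L_G)/C$, for which $\bar g=0$. It shows that $Z=\frac1n\sum_i\Lambda_ig_i$ satisfies $\mathbb EZ^2\le\varepsilon^2$.

Let $\bar\Lambda_G=\frac1n\sum_i\Lambda_i\mathbf 1_G(z_i)$. Proposition 5 gives $\mathbb E\bar\Lambda_G=1-p'$, and Theorem 10 with $g=\mathbf 1_G$ gives $\mathbb E\bar\Lambda_G^2\le\varepsilon^2+1$. Thus $\mathbb E(1-\bar\Lambda_G)^2\le\varepsilon^2+2p'$.

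As in the proof of Theorem 6,
$$|\widehat{\mathcal L}^\kappa-\mathcal L_G|\le C\big(|Z|+|1-\bar\Lambda_G|\big).$$
Also $|\mathcal L_G-\mathcal L(W,\mathcal D)|\le C\,\mathcal D(G^c)$ and $\mathbb E[\mathcal D(G^c)^2]\le p$. The triangle inequality in $L^2$ completes the proof. $\blacksquare$

## B Proofs in Section 4

### B.1 Dependence on the Number of Epochs

**Proof of Theorem 12.** Set
$$q=\tfrac12,\qquad T=2\tau,\qquad m=T+5,\qquad\delta=\tfrac1{10}\sqrt{T/n},\qquad\Theta=\{\pm1\}^T.$$
The hypothesis $n\ge112\tau^3$ implies $4mT^2\le n$.

*The distributions.* For $\theta\in\Theta$, let $P_\theta$ be the law on $\{\pm e_1,\dots,\pm e_T\}\subset\mathbb R^T$ given by
$$P_\theta(x)=\frac{1+\delta\,\theta^\top x}{2T}.$$
A data point $z=(x^1,\dots,x^m)$ consists of $m$ independent blocks $x^j\sim P_{\theta^j}$. We draw $\theta^1,\dots,\theta^m$ independently and uniformly from $\Theta$. For $\vartheta\in\Theta$,
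$$P_\theta(\vartheta^\top x<0)=\frac{1-\delta}2+\frac{\delta\,d_H(\theta,\vartheta)}T,\tag{9}$$
where $d_H$ is the Hamming distance.

*The algorithm.* Let $d=mT$, $F(w,z)=-w^\top z$, $W_0=0$, $\sigma_t=1$ and $\gamma_t=b/\sqrt{mT}$. Then $\|\psi_t\|^2=1/T$. Since $T\ge2$,
$$\kappa_Y(z)=\tfrac T4\big(e^{2/T}-1\big)\le1.$$
Let $n_i\sim\mathrm{Binomial}(T,1/2)$ be the number of times example $i$ is sampled. In block $j$, define
$$s^j=\sum_ix_i^j,\qquad\tilde s^j=2\sqrt{m/T}\;W_T^j=\sum_i\frac{2n_i}Tx_i^j+2\sqrt m\,G^j,$$
where $G^j\sim\mathcal N(0,I_T)$ is the normalized sum of the injected noise. Then
$$\mathbb E\|\tilde s^j-s^j\|^2=\frac nT+4mT\le\frac{2n}T.$$

*Two estimates on the posterior.* Let $\eta=\ln\frac{1+\delta}{1-\delta}$. Then $\eta\le3\delta$, so $\eta^2\le0.09\,T/n$. Given $S$, the vectors $\theta^j$ are independent. The law $\rho^j$ of $\theta^j$ given $S$ has independent coordinates with log-odds $\eta s^j_a$, for $a=1,\dots,T$. Let $\tilde\rho^j$ be the product law with log-odds $\eta\tilde s^j_a$. It is a function of $W_T$ alone.

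The second derivative of $x\mapsto\ln(1+e^x)$ is at most $1/4$, so
$$\mathrm{KL}(\rho^j,\tilde\rho^j)\le\frac{\eta^2}{8}\|\tilde s^j-s^j\|^2.$$
The mean of this bound is at most $0.0225$. By Pinsker's and Jensen's inequalities,
$$\mathbb E\,\mathrm{TV}(\rho^j,\tilde\rho^j)\le0.11.\tag{10}$$

Let $h^j(\vartheta)=\rho^j(\{\theta:d_H(\theta,\vartheta)\ge T/4\})$. Two independent draws from $\rho^j$ differ in coordinate $a$ with probability
$$\tfrac12\big(1-\tanh^2(\eta s^j_a/2)\big)\ge\tfrac12\big(1-\eta^2(s^j_a)^2/4\big).$$
We have $\mathbb E(s^j_a)^2\le n/T+(n\delta/T)^2=1.01\,n/T$, so the expected Hamming distance between the two draws is at least $0.48T$. The distance is at most $T$, and therefore
$$\mathbb E\sum_\vartheta\rho^j(\vartheta)h^j(\vartheta)\ge\frac{0.48-0.25}{0.75}\ge0.3.\tag{11}$$

*The loss.* For each block we build a random table $\mathcal T^j\subseteq\Theta\times\{1,\dots,m\}$ in two stages, using fresh randomness.

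1. Include each cell $(\vartheta,k)$ independently with probability $p_k=2^{-k}/m$. Call the law of the resulting table $\mu$.
2. With probability $1/2$, *plant* the cell $(\theta^j,k)$ in the table, with $k$ uniform on $\{1,\dots,m\}$.

The way we search these tables is modelled on the Poisson functional representation of Li and El Gamal (2018). A parameter $w$ determines $\tilde\rho^j$ through the formulas above, and hence the set
$$\mathcal C^j=\big\{(\vartheta,k):1\le k\le m,\ \ 2^{-k}<\tilde\rho^j(\vartheta)\le2^{1-k}\big\}.$$
A *hit* in block $j$ is an element of $\mathcal T^j\cap\mathcal C^j$. If there is exactly one hit over all blocks, say $(\vartheta,k)$ in block $j$, let $\mathcal L(w,z)=\mathbf 1\{\vartheta^\top x^j<0\}$. Otherwise let $\mathcal L(w,z)=0$.

*The probability of error.* Consider any estimator that also sees the tables. Condition on $\Omega$, which consists of $S$, the mini-batches, the noise and the estimator's coins. This fixes $W_T$ and every $\mathcal C^j$. Given $\Omega$, the pairs $(\theta^j,\mathcal T^j)$ are independent over $j$, and $\theta^j\sim\rho^j$.

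We have $\sum_{(\vartheta,k)\in\mathcal C^j}p_k\le1/m$, and each $\vartheta$ appears in $\mathcal C^j$ at most once. So a block has a hit with probability at most $\frac1m+\frac1{2m}=\frac3{2m}$. Also, for $c=(\vartheta,k)\in\mathcal C^j$,
$$\mu\big(\{\mathcal T:\mathcal T\cap\mathcal C^j=\{c\}\}\big)\ge p_k(1-1/m).\tag{12}$$

Fix a table $\mathcal T$ with $\mathcal T\cap\mathcal C^j=\{c\}$. Counting only the case in which $c$ was planted,
$$\Pr(\mathcal T^j=\mathcal T,\ \theta^j=\vartheta\mid\Omega)\ge\frac{\rho^j(\vartheta)}{2m}\cdot\frac{\mu(\mathcal T)}{p_k}=\tfrac12\,\mu(\mathcal T)\,2^k\rho^j(\vartheta).$$
Counting only the case in which nothing was planted,
$$\Pr\big(\mathcal T^j=\mathcal T,\ d_H(\theta^j,\vartheta)\ge T/4\mid\Omega\big)\ge\tfrac12\,\mu(\mathcal T)\,h^j(\vartheta).$$

Now also fix the other tables, and suppose that they have no hit. The estimate is then determined. By (9), the test error is $(1-\delta)/2$ on the first event and at least $(1-\delta)/2+\delta/4$ on the second. So the estimate is wrong by at least $\delta/8$ on all of one of these two events.

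We sum over the tables, using (12) and $(1-\frac3{2m})^{m-1}(1-\frac1m)\ge\frac18$. The last inequality follows from $1-x\ge4^{-x}$ on $[0,\frac12]$. Given $\Omega$, the probability of an error of at least $\delta/8$ is therefore at least
$$\frac1{16m}\sum_{j=1}^m\sum_{(\vartheta,k)\in\mathcal C^j}\min\{\rho^j(\vartheta),2^{-k}h^j(\vartheta)\}\ \ge\ \frac1{32m}\sum_{j=1}^m\ \sum_{\vartheta:\,\tilde\rho^j(\vartheta)>2^{-m}}\min\{\rho^j(\vartheta),\tilde\rho^j(\vartheta)\}\,h^j(\vartheta).$$

The omitted vectors $\vartheta$ have total $\tilde\rho^j$-mass at most $2^{T-m}=1/32$. So each inner sum on the right is at least
$$\sum_\vartheta\rho^j(\vartheta)h^j(\vartheta)-\mathrm{TV}(\rho^j,\tilde\rho^j)-\tfrac1{32}.$$
By (10) and (11), the overall probability of error is at least $(0.3-0.11-\frac1{32})/32>1/250$.

*Fixing the loss.* There are finitely many possible collections of tables. Suppose each one admitted an estimator whose conditional probability of error is below $1/250$. Combining these estimators would contradict the bound just proved. Hence some fixed collection of tables, and thus some fixed loss, makes every estimator err with probability at least $1/250$ for some $(\theta^1,\dots,\theta^m)$.

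Finally, $\delta/8=\frac1{80}\sqrt{2\tau/n}\ge\frac1{60}\sqrt{\tau/n}$. $\blacksquare$

### B.2 Dependence on the Stability Cost

We show that a stability cost of $O(\ln n)$ lets the final iterate reveal the whole dataset. We then use an interpolation argument over a finite field, similar to the impossibility arguments of Gastpar et al. (2024a).

**Proof of Theorem 13.** Choose a prime $p\in[4n^2,8n^2]$. The data points are pairs $z=(x,y)\in\mathbb F_p^2$, and $w$ has one coordinate $w_z$ for each pair. Let
$$F(w,z)=-w_z,\qquad W_0=0,\qquad q=\tfrac12,\qquad\gamma_t=b,\qquad\sigma_t=1,\qquad T=\lceil200\ln n\rceil.$$
Then $\tau\le101\ln n$ and $\kappa_Y(z)=T(e^2-1)/4\le321\ln n$.

Let $\widehat S(w)=\{z:w_z\ge T/4\}$. If $\widehat S(w)$ consists of $n$ pairs with distinct first coordinates, let $f_w$ be the polynomial of degree less than $n$ that interpolates them. Otherwise let $f_w=0$. The loss is
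$$\mathcal L(w,(x,y))=\mathbf 1\{f_w(x)\ne y\}.$$

For a polynomial $f$, let $\mathcal D_f$ be the law of $(x,f(x))$ with $x$ uniform. Consider two hypotheses.

- Under $H_0$, $f$ is uniform among polynomials of degree less than $n$.
- Under $H_1$, $f$ is uniform among monic polynomials of degree $n$.

The inputs $x_1,\dots,x_n$ are distinct with probability at least $1-\binom n2/p\ge7/8$. Given distinct inputs, the labels are independent and uniform under both hypotheses. So, on this event, everything the estimator sees has the same law under $H_0$ and $H_1$.

Suppose that the inputs are distinct. For $z\notin S$, the coordinate $(W_T)_z$ is $\mathcal N(0,T)$. For $z\in S$, it has mean $T/2$ and is sub-Gaussian with variance proxy $5T/4$. In either case it falls on the wrong side of $T/4$ with probability at most $e^{-T/40}\le n^{-5}$. Hence $\widehat S(W_T)=\{z_1,\dots,z_n\}$, except with probability at most $p^2n^{-5}\le64/n\le1/8$.

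Let $\mathcal E$ be the event that the inputs are distinct and that this recovery succeeds. It is determined by what the estimator sees, and $\Pr(\mathcal E)\ge3/4$. On $\mathcal E$:

- Under $H_0$ we have $f_{W_T}=f$, so the test error is $0$.
- Under $H_1$ the polynomial $f-f_{W_T}$ has degree $n$, so the test error is at least $1-n/p\ge0.8$.

An estimate of at least $0.4$ is therefore wrong by at least $0.4$ under $H_0$, and a smaller estimate is wrong by at least $0.4$ under $H_1$. The estimate has the same law on $\mathcal E$ under both hypotheses, so the two error probabilities sum to at least $3/4$. One of them is at least $3/8$, and the same then holds for some fixed $f$. $\blacksquare$
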